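# Estimating the Fraction of Good Arms without a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an unlimited supply of arms whose means are drawn from an unknown density. The task is to estimate the fraction of arms with mean above a threshold, using as few noisy pulls as possible. The best known adaptive methods reach error $\varepsilon$ with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ pulls. We prove that the squared logarithm is necessary for every adaptive strategy and every finite degree of smoothness of the density. For Gaussian and Bernoulli arms, we also determine the exact leading constant. It is attained by the Square-Root boundary (SR)-Inverse Probability Weighting (IPW) strategy, which follows an ambiguous arm until its $z$-score reaches $\pm1.30693\ldots$. Finally, for bounded densities, we determine the minimax error of every linear functional up to constants that do not depend on the functional. The parametric rate is attainable exactly when the integrand belongs to the Besov space $B^1_{1,1}$.

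## 1 Introduction

Many experiments aim to describe a population whose members can only be measured with noise. One may want the fraction of prompts that a model usually answers correctly, or the fraction of items that most annotators accept. Each member is an arm with an unknown mean, and each round offers a choice between measuring an old arm again and opening a new one. The problem is studied as estimation from a population of coins (Lee and Valiant, 2021), as functional estimation in infinite-armed bandits (Wang et al., 2022), and as nested simulation (Gordy and Juneja, 2010).

When all means stay a known distance from the threshold, Lee and Valiant (2021) determine the order of the sample complexity. Without such a gap, the known upper bounds have improved in stages. Equal sampling costs $\varepsilon^{-3}$ pulls (Gordy and Juneja, 2010), sequential sampling about $\varepsilon^{-5/2}$ (Broadie et al., 2011), and adaptive multilevel sampling $\varepsilon^{-2}\log^2(1/\varepsilon)$ (Giles and Haji-Ali, 2019). To our knowledge, it has remained open whether the last logarithms can be removed, and which stopping rule is optimal.

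We answer both questions. As $\varepsilon,\delta\to0$, the number of pulls needed for error $\varepsilon$ with probability $1-\delta$ is
$$
(2+o(1))\left(\frac{z_*\sigma\rho_*}{1+\alpha}\right)^2\frac{\log^2(1/\varepsilon)\log(1/\delta)}{\varepsilon^2},\qquad z_*=1.30693\ldots
$$
Here $\sigma^2$ is the noise variance at the threshold, $\rho_*$ is the largest permitted density there, and $\alpha\ge0$ is the smoothness of the density. We also obtain the exact constant for mean squared error, and the optimal rate when the threshold indicator is replaced by any integrable function.

Our method comes from the small-gap analysis of best arm identification by Kato, Imaizumi, Ishihara and Kitagawa (2022). They perturb a nonparametric model along a least favorable score and expand a change-of-measure bound to second order. They pair that bound with variance-based random allocation and inverse probability weighting. We apply this plan to the density of the arm means. The new difficulty is that a design is now a stopping rule, and information does not accumulate linearly in the pulls of an arm.

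**Organization.** Section 2 defines the problem, and Section 3 states the lower bounds. Section 4 describes the strategy, whose optimality is proved in Section 5. Sections 6 and 7 cover earlier work and limitations. The appendices prove the lower bounds and the lemmas.

## 2 Problem Setting

Let $I$ be a compact interval. Arms $i=1,2,\dots$ have independent means $\theta_i$ with an unknown density $\rho$ on $I$. Given the means, all pulls are independent. In the *Gaussian model*, a pull of arm $i$ has law $\mathcal N(\theta_i,\sigma^2)$ with known $\sigma$. In the *Bernoulli model*, $I\subseteq[0,1]$ and the law is $\mathrm{Bernoulli}(\theta_i)$.

For $f\in L^1(I)$, the target is $\psi_f(\rho)=\int f\rho$. A strategy has two parts:

- A sampling rule uses the past and private randomness to pull any arm, old or new, or to stop.
- An estimation rule returns $\widehat\psi$.

A strategy has *budget* $T$ if it never makes more than $T$ pulls. It is *$(\varepsilon,\delta)$-correct* on a class of densities if $\mathbb P_\rho(|\widehat\psi-\psi_f(\rho)|>\varepsilon)\le\delta$ throughout the class. We always take $\delta\le1/4$.

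Let $\|\cdot\|_{(0)}$ be the supremum norm. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $\|\rho\|_{(\alpha)}$ be the maximum of the supremum norms of $\rho,\dots,\rho^{(k)}$ and the Hölder constant of order $\alpha-k$ of $\rho^{(k)}$. Fix $C_\rho>1/|I|$, and let $\Pi_\alpha$ be the set of densities with $\|\rho\|_{(\alpha)}\le C_\rho$.

**Definition 2.1 (Threshold problem).** Let $t$ be interior to $I$ and $f=\mathbb 1\{\theta>t\}$. We write $T^*(\varepsilon,\delta)$ for the smallest budget of a strategy that is $(\varepsilon,\delta)$-correct on $\Pi_\alpha$. We write $T^*_{\rm mse}(\varepsilon)$ for the infimum of the worst-case expected number of pulls among strategies with mean squared error at most $\varepsilon^2$ on $\Pi_\alpha$.

**Definition 2.2 (General problem).** We write $\varepsilon^*(f,T,\delta)$ for the infimum of the $\varepsilon$ for which some strategy with budget $T$ is $(\varepsilon,\delta)$-correct on $\Pi_0$.

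**Notation.** In the Bernoulli model, set $\sigma^2=t(1-t)$. Let $\rho_*$ be the supremum of $\rho(t)$ over continuous $\rho\in\Pi_\alpha$. For $\alpha=0$, this is $C_\rho$. Define
$$
G(z)=e^{z^2/2}-z\int_0^ze^{s^2/2}ds,\qquad D(z)=e^{-z^2/2}\int_0^ze^{s^2/2}ds.
$$
The function $G$ is even, with $G(0)=1$ and $G''=-e^{z^2/2}$. Let $z_*$ be its unique positive zero. Since $D'=1-zD=e^{-z^2/2}G$,
$$
\max|D|=D(z_*)=1/z_*.\tag{1}
$$
Differentiating the left side in $w$ shows that, for $s>0$,
$$
\int_{\mathbb R}\frac{\sinh(uw)}{u}e^{-u^2s/2}du=\sqrt s\,D(w/\sqrt s)\int_{\mathbb R}e^{uw-u^2s/2}du.\tag{2}
$$
Put $V^*=(z_*\sigma\rho_*/(1+\alpha))^2$.

Let $\bar f$ be the average of $f$ over $I$, and let $\|\cdot\|_1$ be the $L^1(I)$ norm. For $J\in\{0,1,\dots,\infty\}$, define the seminorms
$$
\omega(f,s)=\sup_{0<h\le s|I|}\int_{\{x:\,x\pm h\in I\}}|f(x+h)-2f(x)+f(x-h)|\,dx,
$$
$$
\Omega_J(f)=\|f-\bar f\|_1+\sum_{j=0}^J2^j\omega(f,2^{-j}).
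$$
Positive constants $c,C$ depend only on the noise model, $I$, $t$, $\alpha$ and $C_\rho$. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on auxiliary choices that have been fixed.

## 3 Lower Bounds

### 3.1 Lower Bounds for the Threshold Problem

The bounds in this section allow a strategy to interleave arms and to return to any of them.

**Theorem 3.1 (Lower bound for the fraction).** In both models and for every $\alpha\ge0$, as $\varepsilon,\delta\to0$ in any manner,
$$
T^*(\varepsilon,\delta)\ge(2-o(1))V^*\frac{\log^2(1/\varepsilon)\log(1/\delta)}{\varepsilon^2},\qquad
T^*_{\rm mse}(\varepsilon)\ge(1-o(1))V^*\frac{\log^2(1/\varepsilon)}{\varepsilon^2}.
$$
For all small $\varepsilon$ and all $\delta\le1/4$, the first bound holds with $c$ in place of $2-o(1)$.

Appendix B contains the proof.

### 3.2 Lower Bounds for General Functionals

**Theorem 3.2 (Lower bound for every functional).** Consider the Gaussian model, or the Bernoulli model with $I\subset(0,1)$. Let $T\ge\log(1/\delta)$ and $J=\lfloor\log_4(T/\log(1/\delta))\rfloor$. For every $f\in L^1(I)$,
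$$
\varepsilon^*(f,T,\delta)\ge c\,2^{-J}\Omega_J(f).
$$

Appendix C contains the proof.

### 3.3 Interpretation of the Lower Bounds

The following informal calculation explains $V^*$. Perturb a locally flat density by $\eta/(\theta-t)$ at distances between $b$ and a constant from the threshold. The target moves by about $\eta\log(1/b)$, and smoothness permits $b\approx\varepsilon^{1/(1+\alpha)}$.

An arm with $n$ pulls and $z$-score $z$ contributes about $\sqrt nD(z)/(\sigma\rho(t))$ to the score for $\eta$. By (1), the information per pull is at most about $(z_*\sigma\rho(t))^{-2}$, however many scales are perturbed. Thus the scales add up in the target but not in the information. The bound is tight only if most pulls go to arms that are stopped near $|z|=z_*$, which suggests the strategy below.

## 4 Proposed Strategy: the SR-IPW Strategy

The strategy averages independent runs. Each run draws a scale $n$ and screens a fresh arm for closeness to the threshold. If the arm passes, the run follows it to a square-root boundary. A correction of negligible cost removes the remaining bias.

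### 4.1 Target Allocation Ratio

Set
$$
N=\Big\lceil\big(\sqrt{\log(1/\varepsilon)}/\varepsilon\big)^{2/(1+\alpha)}\Big\rceil,\qquad p_n=\frac{n^{-3/2}}{Z_N}\quad(1\le n<N),
$$
where $Z_N$ makes the $p_n$ sum to one. Scale $n$ will have coefficient of order $1/n$, second moment of order $n^{-1/2}$, and cost of order $n^{1/2}$. Hence $(p_n)$ is the cost-adjusted Neyman allocation.

### 4.2 Sampling Rule with a Square-Root Boundary

**Screening.** This procedure has a center $a\in I$, a scale $n$, and a slack $K\ge1$. Let $l_n=\lfloor\log_4n\rfloor$ and $w_l=K2^{-l}2^{(l_n-l)/2}$. Draw one uniform variable $\xi$ on $[0,1]$. For $l=0,\dots,l_n$, take $4^l$ new pulls, with average $\bar X_l$, and set
$$
s_l=\min\Big\{1,\ \min_{i\le l}\frac{w_i^2}{(\bar X_i-a)^2}\Big\}.
$$
As soon as $\xi>s_l$, discard the arm and return $\Gamma_n=0$. If this never happens, return the weight $\Gamma_n=1/s_{l_n}$.

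**Probing.** Fix an integer $A\ge2$. Using new pulls $X_1,X_2,\dots$ of the same arm, let
$$
S_k=\sum_{i\le k}\frac{X_i-t}{\sigma},\qquad\tau_n=\min\{k\ge n:|S_k|\ge z_*\sqrt k\}.
$$
Stop after $\tau_n\wedge An$ pulls and return
$$
Y_n=\operatorname{sign}(S_{\tau_n})\sqrt{\tau_n/n}\ \mathbb 1\{n<\tau_n\le An\}.
$$
Its mean $m_n(\theta)=\mathbb E_\theta Y_n$ is a known function of $\theta$.

To normalize the probe, we use its Brownian limit. Under $\mathsf P_u$, let $W$ be Brownian motion from $0$ with drift $u$. Define
$$
\tau=\inf\{s\ge1:|W_s|\ge z_*\sqrt s\},\qquad Y=\operatorname{sign}(W_\tau)\sqrt\tau\,\mathbb 1\{1<\tau\le A\},
$$
$$
\Psi(u)=\mathsf E_uY,\qquad B_A=\int_{\mathbb R}\mathsf E_uY^2\,du,\qquad\beta=\frac{z_*}{2B_A}.
$$

### 4.3 Estimation Rule with Inverse Probability Weighting

A run draws $n\sim(p_n)$, screens a fresh arm with $a=t$ and $K=\sqrt{B_A}$, and probes it if $\Gamma_n>0$. It returns
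$$
Q=\frac{\beta\,\Gamma_nY_n}{np_n}.
$$

Let $H$ be the antiderivative, vanishing at $-\infty$, of a smooth kernel supported on $[-1,1]$ with integral one and with vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. With $y=(\theta-t)/\sigma$, define the residual
$$
r(\theta)=H(\sqrt N\,y)-\frac12-\beta\sum_{n<N}\frac{m_n(\theta)}n.
$$

**Algorithm 1 (SR-IPW).** The parameters are $\gamma\in(0,1/4)$ and $A$. Set $\varepsilon'=(1-2\gamma)\varepsilon$ and
$$
\bar v=(1+\gamma)\beta^2Z_N\sigma\rho_*B_A\log N,\qquad\bar c=(1+\gamma)Z_N^{-1}\sigma\rho_*B_A\log N.
$$

1. Perform $m=\lceil2\bar v\log(6/\delta)/\varepsilon'^2\rceil$ runs. Abort if they require more than $(1+\gamma)m\bar c$ pulls.
2. With $\lambda=\varepsilon'/\bar v$ and Catoni's function $\phi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, compute $\widehat Q=(m\lambda)^{-1}\sum_i\phi(\lambda Q_i)$.
3. Use Proposition 5.5 below to obtain a $(\gamma\varepsilon,\delta/3)$-correct estimate $\widehat r$ of $\int r\rho$.
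4. Return $1/2+\widehat Q+\widehat r$.

**Remark.** The strategy handles one arm at a time and never returns to an earlier one.

## 5 Asymptotic Optimality of the SR-IPW Strategy

### 5.1 Asymptotic Optimality

**Theorem 5.1 (Upper bound for the fraction).** In both models and for every $\gamma\in(0,1/4)$, there are $A$ and $\varepsilon_0$ with the following property. For $\varepsilon\le\varepsilon_0$ and $\delta\le1/4$, Algorithm 1 is $(\varepsilon,\delta)$-correct on $\Pi_\alpha$ with budget at most
$$
(2+C\gamma)V^*\varepsilon^{-2}\log^2(1/\varepsilon)\log(6/\delta).
$$
A version using ordinary averages has mean squared error at most $\varepsilon^2$ and makes at most $(1+C\gamma)V^*\varepsilon^{-2}\log^2(1/\varepsilon)$ pulls in expectation.

Since $\gamma$ is arbitrary, both asymptotic bounds in Theorem 3.1 are equalities.

**Theorem 5.2 (Optimal error for every functional).** Under the conditions of Theorem 3.2,
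$$
c\,2^{-J}\Omega_J(f)\le\varepsilon^*(f,T,\delta)\le C\,2^{-J}\Omega_J(f).
$$
The upper bound also holds when each arm has its own unknown noise law, provided the sixth central moments have a known common bound.

For fixed $\delta$, the error is therefore $O(T^{-1/2})$ if and only if $\Omega_\infty(f)<\infty$. This condition defines $B^1_{1,1}(I)$. If $\omega(f,s)\asymp s^\nu$, the error has order $T^{-\nu/2}$ for $\nu<1$, order $T^{-1/2}\log T$ for $\nu=1$, and order $T^{-1/2}$ for $\nu>1$.

### 5.2 Proof of the Upper Bounds

#### Step 1: An estimator for every functional

The next two results use only $\rho\le C_\rho$ and the sixth-moment bound. They are proved in Appendix D.

**Lemma 5.3 (Screening).** Conditionally on an arm with mean $\theta$,
$$
\mathbb E\Gamma_n=1,\qquad\mathbb E\Gamma_n^2\le1+C\big(1+n(\theta-a)^2\big)/K^2.
$$
Screening uses at most $2n$ pulls. For a fresh arm, it uses at most $CK\sqrt n$ pulls in expectation, and $\mathbb P(\Gamma_n>0)\le CK/\sqrt n$.

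**Lemma 5.4 (Hat functions).** Let $\Lambda(v)=(1-|v|)_+$, $a\in I$ and $j\ge0$. There is a procedure on one fresh arm whose output $U$ satisfies
$$
\mathbb EU=\int\Lambda(2^j(\theta-a))\rho(\theta)\,d\theta,\qquad\mathbb EU^2\le C2^{-j}.
$$
It uses at most $C2^j$ pulls in expectation.

The product of cost and second moment is thus bounded at every scale.

**Proposition 5.5.** Suppose $\Omega_J(f)<\infty$. There is a function $f_J$ with $\|f-f_J\|_1\le C\omega(f,2^{-J})$, where $f_\infty=f$, such that for every $\varepsilon>0$ the quantity $\int f_J\rho$ has:

- an unbiased estimator with variance at most $\varepsilon^2$ and expected cost at most $C\Omega_J(f)^2/\varepsilon^2$;
- an $(\varepsilon,\delta)$-correct estimator with budget $C\Omega_J(f)^2\log(1/\delta)/\varepsilon^2$.

*Proof.* Rescale so that $I=[0,1]$. Proposition A.1 gives continuous functions $f_j$, piecewise linear on the grid of mesh $2^{-j}$, with $\|f-f_j\|_1\le C\omega(f,2^{-j})$. Put $f_{-1}=\bar f$ and write
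$$
f_j-f_{j-1}=\sum_{k=0}^{2^j}c_{jk}\Lambda(2^j\theta-k).
$$
An affine function on a cell of length $s$ with end values $x,x'$ has $L^1$ norm at least $s(|x|+|x'|)/4$. Consequently,
$$
\Sigma:=\sum_{j\le J}\sum_k|c_{jk}|\le4\sum_{j\le J}2^j\|f_j-f_{j-1}\|_1\le C\Omega_J(f).
$$

For each nonzero coefficient, run Lemma 5.4 an independent Poisson number of times, with mean $\mu_{jk}=\mu|c_{jk}|2^{-j}$. Multiply each output by $c_{jk}/\mu_{jk}$, sum, and add $\bar f$. The sum converges absolutely in expectation and is unbiased. Its variance is at most $C\Sigma/\mu$, and its expected cost is at most $C\mu\Sigma$. Taking $\mu=C\Sigma/\varepsilon^2$ proves the first claim.

For the second, require variance $\varepsilon^2/8$ and abort at eight times the bound on the expected cost. By the inequalities of Chebyshev and Markov, the result is $\varepsilon$-accurate with probability at least $3/4$. Take the median of $O(\log(1/\delta))$ repetitions. ∎

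With $J$ as in Theorem 3.2, budget $T$ gives stochastic error at most $C2^{-J}\Omega_J(f)$. The bias is at most $C_\rho\|f-f_J\|_1\le C2^{-J}\Omega_J(f)$. Together with Theorem 3.2, this proves Theorem 5.2.

#### Step 2: Cost and second moment of a run

The next two lemmas are proved in Appendices E and F. Their constants $C$ do not depend on $A$.

**Lemma 5.6 (Brownian probe).** The function $\Psi$ is an odd Schwartz function, and
$$
\int\frac{\Psi(u)}u\,du=\frac{B_A}{z_*},\qquad\int u^2\mathsf E_uY^2\,du\le3B_A,\qquad\int\mathsf E_u[\tau\wedge A-1]\,du\le B_A+C.
$$
Moreover, $B_A\to\infty$ as $A\to\infty$.

**Lemma 5.7 (Discrete probe).** Fix $A$ with $B_A\ge1$. Let $T_n$ be the number of pulls in a run at scale $n$. As $n\to\infty$, uniformly on $\Pi_\alpha$,
$$
\mathbb E(\Gamma_nY_n)^2\le\frac{\sigma\rho_*}{\sqrt n}\big(B_A+C+o(1)\big),\qquad
\mathbb ET_n\le\sigma\rho_*\sqrt n\big(B_A+C\sqrt{B_A}+o(1)\big).
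$$
In addition, $\|m_n-\Psi(\sqrt n\,y)\|_1=o(n^{-1/2})$ and $\|m_n''\|_1=O(\sqrt n)$.

Fix $A$ so large that $B_A\ge1$ and $C\sqrt{B_A}\le\gamma B_A/2$. Any fixed number of initial scales contributes $O(1)$ to the following sums. Hence, for small $\varepsilon$,
$$
\mathbb EQ^2=\beta^2Z_N\sum_{n<N}n^{-1/2}\,\mathbb E(\Gamma_nY_n)^2\le\bar v,\qquad\sum_{n<N}p_n\mathbb ET_n\le\bar c.
$$
Because $\beta B_A=z_*/2$ and $\log N\sim2\log(1/\varepsilon)/(1+\alpha)$,
$$
\bar v\,\bar c=\big((1+\gamma)^2+o(1)\big)V^*\log^2(1/\varepsilon).\tag{3}
$$

#### Step 3: The correction has negligible cost

For smooth $\varphi$, we have $\omega(\varphi,s)\le\min\{4\|\varphi\|_1,\,Cs^2\|\varphi''\|_1\}$. Summing the two geometric series gives
$$
\Omega_\infty(\varphi)\le2\|\varphi\|_1+C\sqrt{\|\varphi\|_1\|\varphi''\|_1}.\tag{4}
$$
Define
$$
F(v)=2\beta\int_0^v\frac{\Psi(u)}u\,du,\qquad\widetilde m_n(\theta)=n\int_n^{n+1}\Psi(\sqrt x\,y)\frac{dx}x.
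$$
Lemma 5.6 gives $F(\pm\infty)=\pm1/2$, so $\varphi_0=H-1/2-F$ is a Schwartz function. Also $\beta\widetilde m_n/n=F(\sqrt{n+1}\,y)-F(\sqrt n\,y)$. Telescoping yields
$$
r=\varphi_0(\sqrt N\,y)+F(y)+\beta\sum_{n<N}\frac{\widetilde m_n-m_n}n.
$$

By (4), the first two terms have $\Omega_\infty=O(1)$. Lemma 5.7 and the continuity of dilation in $L^1$ give $\|\widetilde m_n-m_n\|_1=o(n^{-1/2})$. The second derivative of this difference has $L^1$ norm $O(\sqrt n)$. Thus $\Omega_\infty(\widetilde m_n-m_n)\to0$ by (4), and
$$
\Omega_\infty(r)=o(\log N).
$$
By Proposition 5.5, step 3 of the algorithm needs only $o(\varepsilon^{-2}\log^2(1/\varepsilon))\log(3/\delta)$ pulls.

#### Step 4: Error probability and budget

Screening and probing are independent given the arm, so Lemma 5.3 gives
$$
\frac12+\mathbb EQ+\int r\rho=\int H(\sqrt N\,y)\rho(\theta)\,d\theta.
$$
The function $\mathbb 1\{v>0\}-H(v)$ is supported on $[-1,1]$. Integration by parts shows that it is orthogonal to polynomials of degree below $\lceil\alpha\rceil$. By Taylor's theorem, or boundedness when $\alpha=0$, the right side differs from the target by $O(N^{-(1+\alpha)/2})=o(\varepsilon)$.

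First ignore the abort rule. Since $e^{\pm\phi(x)}\le1\pm x+x^2/2$, Markov's inequality gives
$$
\mathbb P(|\widehat Q-\mathbb EQ|>\varepsilon')\le2e^{-m\varepsilon'^2/(2\bar v)}\le\delta/3.
$$
Each run uses at most $(A+2)N$ pulls. By the multiplicative Chernoff bound, the abort probability is at most
$$
\exp\Big(-\frac{\gamma^2m\bar c}{3(A+2)N}\Big).
$$
This is at most $\delta/3$ for small $\varepsilon$, by (3) and $N\le2\varepsilon^{-2}\log(1/\varepsilon)$. Adding the failure probability of $\widehat r$ proves correctness. The budget follows from (3) and Step 3.

For mean squared error, average $\lceil\bar v/\varepsilon'^2\rceil$ runs without aborting. Estimate $\int r\rho$ independently and without bias, with variance at most $\gamma\varepsilon^2$. The mean squared error is at most $\varepsilon'^2+\gamma\varepsilon^2+o(\varepsilon^2)\le\varepsilon^2$. The expected cost again follows from (3) and Step 3. This proves Theorem 5.1. ∎

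## 6 Related Work

### 6.1 Literature on Populations of Arms

Lee and Valiant (2021) is the closest work in learning theory. They estimate the fraction of positive coins under a gap, using weighted outputs of stopped random walks, and prove lower bounds against fully adaptive algorithms. Our strategy shares their one-coin-at-a-time structure. Wang et al. (2022) study the mean, median, maximum and trimmed mean of the arm distribution, under conditions specific to each functional.

Three recent preprints address nearby questions. The first relates estimation with a cap on flips per coin to uniform polynomial approximation (arXiv:2612.08876). The second studies the benefit of feedback for a positive-part functional (arXiv:2612.49212). The third asks which functions of a bias admit unbiased estimators with uniformly bounded cost and second moment, and gives criteria for particular families (arXiv:2612.50848). That question requires bounds at every bias, whereas Theorem 5.2 averages over a bounded density.

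### 6.2 Literature on Nested Simulation

The upper bound of order $\varepsilon^{-2}\log^2(1/\varepsilon)$ is due to Giles and Haji-Ali (2019), who allow unknown noise laws. Our screening follows their principle, and that of Broadie et al. (2011), of reserving large samples for ambiguous arms. Lemma 5.4 uses antithetic multilevel differences (Bujok et al., 2015) and a randomly chosen level (Rhee and Glynn, 2015). The robust average in Algorithm 1 is from Catoni (2012).

### 6.3 Square-Root Boundaries

The constant $z_*$ and the exit-time tail in Appendix E go back to Breiman (1967) and Shepp (1967). The same constant appears in the sharp martingale inequalities of Davis (1976) and in the optimal anytime regret for two experts (Harvey et al., 2020). We include a short proof of the tail estimate that we need.

## 7 Discussion

### 7.1 Why the Two Bounds Meet

The constant $z_*$ has two roles. It maximizes $D$, so it is the $z$-score at which a stopped arm supplies the most information per pull. It is also the critical boundary at which the cost of following ambiguous arms under a flat density diverges. That divergence makes the cost of finding such arms negligible. The identity $D'=e^{-z^2/2}G$ is why the two values coincide.

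### 7.2 Limitations

The exact constant uses a known noise family, because the residual $r$ depends on it. For unknown noise we obtain only the optimal order. Theorem 3.2 does not cover Bernoulli means that approach $0$ or $1$. Finally, we count pulls rather than computation, and our $o(1)$ terms may converge slowly.

## 8 Conclusion

We determined the leading cost of estimating the fraction of arms above a threshold when no gap is assumed. A perturbation proportional to $1/(\theta-t)$ shows that the squared logarithm is unavoidable, and a square-root stopping rule attains the resulting constant. The same change-of-measure argument, together with a decomposition into hat functions, gives the optimal rate for every linear functional of a bounded density.

## References

- Breiman, L. (1967). First exit times from a square root boundary. *Fifth Berkeley Symposium*.
- Broadie, M., Du, Y., and Moallemi, C. (2011). Efficient risk estimation via nested sequential simulation. *Management Science*.
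- Bujok, K., Hambly, B., and Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodology and Computing in Applied Probability*.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*.
- Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. *Duke Mathematical Journal*.
- DeVore, R., and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Giles, M., and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*.
- Gill, R., and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Gordy, M., and Juneja, S. (2010). Nested simulation in portfolio risk measurement. *Management Science*.
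- Harvey, N., Liaw, C., Perkins, E., and Randhawa, S. (2020). Optimal anytime regret for two experts. *FOCS*.
- Kato, M., Imaizumi, M., Ishihara, T., and Kitagawa, T. (2022). Best arm identification with contextual information under a small gap. arXiv:2209.07330.
- Lee, J. C. H., and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
- Rhee, C.-H., and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- Shepp, L. (1967). A first passage problem for the Wiener process. *Annals of Mathematical Statistics*.
- Wang, Y., Baharav, T., Han, Y., Jiao, J., and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*.
- *Statistical limits and adaptive estimation of pass@N*. arXiv:2612.08876.
- *The value of feedback in measuring model regressions*. arXiv:2612.49212.
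- *Where curvature matters in adaptive estimation of nested expectations*. arXiv:2612.50848.

## Appendix A. Preliminaries for the Proofs

**Proposition A.1** (DeVore and Lorentz, 1993, Chapter 6, Theorem 2.4). For $f\in L^1[0,1]$ and $0<s\le1$, there is a function $\varphi$ with absolutely continuous derivative such that $\|f-\varphi\|_1+s^2\|\varphi''\|_1\le C\omega(f,s)$.

Linear interpolation on a grid of mesh $s$ changes $\varphi$ by at most $s^2\|\varphi''\|_1$ in $L^1$. This gives the approximants used in Proposition 5.5.

**Proposition A.2** (van Trees inequality; Gill and Levit, 1995). Suppose a regular model indexed by $|\eta|\le\eta_1$ has Fisher information at most $\mathcal I$. Every estimator of $a+s\eta$ has worst-case mean squared error at least $s^2/(\mathcal I+\pi^2/\eta_1^2)$.

Now fix a strategy with a finite budget. Let $n_i$ be the number of pulls of arm $i$, and let $L_i(\theta)$ be their likelihood. For a density $\rho_0$ bounded away from zero and a bounded function $g$ with $\int g=0$, put
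$$
M_i=\frac{\int gL_i}{\int\rho_0L_i}.
$$

The sampling probabilities depend only on observed data. Under $\rho$, the transcript therefore has density $\prod_i\int\rho L_i$ times a factor free of $\rho$. Under $\rho_0$, the posterior of $\theta_i$ is proportional to $\rho_0L_i$, so $M_i$ is the posterior mean of $(g/\rho_0)(\theta_i)$.

As the rounds proceed, each $M_i$ is thus a bounded martingale starting from zero. Only one of them changes in each round, so products of distinct ones are also martingales. Therefore,
$$
\mathbb E_{\rho_0}\Big(\sum_iM_i\Big)^2=\mathbb E_{\rho_0}\sum_iM_i^2=:x.\tag{5}
$$

**Lemma A.3 (Change of measure).** Suppose $|g|\le\kappa\rho_0$ with $\kappa\le1/2$, and $\int fg>\varepsilon$. If the strategy is $(\varepsilon,\delta)$-correct at both $\rho_0+g$ and $\rho_0-g$, then
$$
\sqrt x+(1/2+\kappa)x\ge\log\frac1{2\delta}.
$$

*Proof.* The likelihood ratios against $\rho_0$ are $R_\pm=\prod_i(1\pm M_i)$. The event $\{\widehat\psi\ge\psi_f(\rho_0)\}$ is an error under $\rho_0-g$, and its complement is an error under $\rho_0+g$. Hence $2\delta\ge\mathbb E_{\rho_0}\min(R_+,R_-)$.

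For $|v|\le\kappa$, we have $\log(1+v)\ge v-(1/2+\kappa)v^2$. Since $|M_i|\le\kappa$,
$$
\log\min(R_+,R_-)\ge-\Big|\sum_iM_i\Big|-(1/2+\kappa)\sum_iM_i^2.
$$
Apply Jensen's inequality and (5). ∎

## Appendix B. Proof of Theorem 3.1

### B.1 A Bound Valid for Every Observation Sequence

**Lemma B.1.** Let $\rho_0$ be continuous and positive on $I$, and let $\gamma>0$. There is $a>0$ such that the likelihood $L$ of any $n\ge1$ observations satisfies
$$
\int_0^a\frac{|L(t+v)-L(t-v)|}v\,dv\le\frac{(1+\gamma)\sqrt n}{z_*\sigma\rho_0(t)}\int_I\rho_0L.
$$

*Proof.* Fix $a_0$ with $[t-a_0,t+a_0]$ interior to $I$, and let $z=\sum_k(X_k-t)/(\sigma\sqrt n)$. For $|u|\le a_0\sqrt n/\sigma$, both models give
$$
E(u):=\frac{L(t+\sigma u/\sqrt n)}{L(t)}=e^{zu-q(u)},\qquad q(0)=q'(0)=0,\quad c\le q''\le C.
$$
If $z$ stays bounded and $n\to\infty$, then $q(u)\to u^2/2$. The mean value theorem gives
$$
\frac{|E(u)-E(-u)|}u\le(2|z|+Cu)e^{|z|u-cu^2/2}\qquad(u>0).\tag{6}
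$$

Put $U=a\sqrt n/\sigma$ and $\varrho(u)=\rho_0(t+\sigma u/\sqrt n)/\rho_0(t)$. It suffices to show that
$$
\mathcal R=\frac{\int_0^U|E(u)-E(-u)|\,du/u}{\int_{|u|\le a_0\sqrt n/\sigma}E(u)\varrho(u)\,du}
$$
has upper limit at most $1/z_*$ along every sequence of data sets with $a\to0$. Note that $\varrho$ is bounded below and tends to one uniformly on $[-U,U]$. After passing to a subsequence, one of three cases holds.

*Both $z$ and $n$ are bounded.* Then $U\to0$, and (6) gives $\mathcal R\to0$.

*$z\to z_0$ and $n\to\infty$.* Apply dominated convergence to the numerator and Fatou's lemma to the denominator. By (2) and (1), $\limsup\mathcal R\le D(|z_0|)\le1/z_*$.

*$|z|\to\infty$.* Take $u_0=2$ if $n\to\infty$, and $u_0=a_0/(2\sigma)$ if $n$ is bounded. By (6), the part of the numerator with $u\le u_0$ is $O(|z|e^{|z|u_0})$. Integrating over $3u_0/2\le u\operatorname{sign}(z)\le2u_0$ bounds the denominator below by a constant times $e^{3|z|u_0/2}$, so this part is negligible. If $n$ is bounded, the remaining part is eventually empty. Otherwise it is at most $\frac12\int_{-U}^UE$, which gives $\limsup\mathcal R\le1/2<1/z_*$. ∎

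### B.2 The Least Favorable Submodel

Fix a small $\gamma>0$. Choose a continuous member of $\Pi_\alpha$ that nearly attains $\rho_*$, and mix it with a small amount of the uniform density. This gives a positive continuous density with $\|\rho_0\|_{(\alpha)}<C_\rho$ and $\rho_0(t)\ge(1-\gamma)\rho_*$.

Take $a$ from Lemma B.1 and $b=\varepsilon^{1/(1+\alpha)}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported on $[b,a]$ and equal to one on $[2b,a/2]$, whose $k$th derivative is $O(b^{-k})$. Set
$$
g_0(\theta)=\frac{\chi(|\theta-t|)}{\theta-t}.
$$
Then
$$
\int g_0=0,\qquad\|g_0\|_{(\alpha)}=O(b^{-1-\alpha})=O(1/\varepsilon),\qquad s:=\int fg_0\sim\frac{\log(1/\varepsilon)}{1+\alpha}.
$$
Since $g_0$ is odd about $t$, Lemma B.1 gives, on every transcript,
$$
\sum_i\Big(\frac{\int g_0L_i}{\int\rho_0L_i}\Big)^2\le\mathcal I_0\sum_in_i,\qquad\mathcal I_0=\Big(\frac{1+\gamma}{z_*\sigma\rho_0(t)}\Big)^2.\tag{7}
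$$

### B.3 Derivation of the Two Bounds

Take $g=(1+\gamma)\varepsilon g_0/s$. Its norm $\|g\|_{(\alpha)}$ tends to zero. Thus $\rho_0\pm g\in\Pi_\alpha$ for small $\varepsilon$, and Lemma A.3 applies with $\kappa=o(1)$. It gives $x\ge(2-o(1))\log(1/\delta)$ as $\varepsilon,\delta\to0$, and $x\ge c\log(1/\delta)$ for every $\delta\le1/4$. By (7),
$$
x\le(1+\gamma)^2\varepsilon^2\mathcal I_0T/s^2.
$$
Solving for $T$ and letting $\gamma\to0$ proves the claims about $T^*$.

Now take a strategy with expected cost at most $T$ and mean squared error at most $\varepsilon^2$. Clip its output to $[0,1]$ and stop it after $T/\varepsilon^3$ pulls. The modified strategy has a finite budget and mean squared error at most $\varepsilon^2+\varepsilon^3$.

Consider $\rho_\eta=\rho_0+\eta g_0$ for $|\eta|\le\eta_1=\varepsilon/\sqrt{\log(1/\varepsilon)}$. These densities lie in $\Pi_\alpha$, and $\rho_\eta/\rho_0\to1$ uniformly. The score of the transcript is $\sum_i\int g_0L_i/\int\rho_\eta L_i$. By (5), applied at $\rho_\eta$, and by (7), the Fisher information is at most $(1+o(1))\mathcal I_0T$. Proposition A.2 gives
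$$
\varepsilon^2+\varepsilon^3\ge\frac{s^2}{(1+o(1))\mathcal I_0T+\pi^2\varepsilon^{-2}\log(1/\varepsilon)}.
$$
Thus $T\ge(1-o(1))s^2/(\mathcal I_0\varepsilon^2)$. Let $\gamma\to0$. ∎

## Appendix C. Proof of Theorem 3.2

Rescale so that $I=[0,1]$, and take $\rho_0=1$. Write $\Delta_h$ for the centered second difference. Choose $h_j\le2^{-j}$ attaining at least half of the supremum in $\omega(f,2^{-j})$. Let $e_j=\operatorname{sign}(\Delta_{h_j}f)$ on $[h_j,1-h_j]$, extended by zero, and put $g_j=\Delta_{h_j}e_j$.

Then $g_j$ is supported on $I$, has integral zero, and satisfies $|g_j|\le4$. Moving the difference operator to the other factor gives
$$
\int fg_j\ge\tfrac12\omega(f,2^{-j}),\qquad\Big|\int g_jL_i\Big|\le4^{-j}\int|L_i''|.
$$
Let $g_{-1}$ be $\operatorname{sign}(f-\bar f)$ minus its average, and set
$$
g=\eta\Big(g_{-1}+\sum_{j=0}^J2^jg_j\Big),\qquad\eta=c_02^{-J}.
$$
We have $|g|\le10c_0$ and $\int fg\ge\eta\,\Omega_J(f)/2$. For small $c_0$, both $1\pm g$ belong to $\Pi_0$.

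Let $w_i=\int|L_i''|/\int L_i$. For every arm that has been pulled,
$$
|M_i|\le\eta\Big(2+\sum_{j\ge0}\min\{4\cdot2^j,\,2^{-j}w_i\}\Big)\le\eta\,(2+8\sqrt{w_i}).
$$

With $\ell_i=\log L_i$, the quantity $w_i$ is the posterior mean of $|\ell_i'(\theta_i)^2+\ell_i''(\theta_i)|$. Condition on all arm means. A pull of arm $i$ adds to $\ell_i'(\theta_i)$ a centered variable whose variance is the Fisher information of one observation. It adds to $-\ell_i''(\theta_i)$ a nonnegative variable whose mean is that same information. This information is bounded on $I$, so $\mathbb E\sum_iw_i\le CT$.

It follows that $x\le C\eta^2T\le4Cc_0^2\log(1/\delta)$. Since $\delta\le1/4$, a small enough $c_0$ gives $\sqrt x+x<\log(1/(2\delta))$. By Lemma A.3, no strategy is $(\varepsilon,\delta)$-correct for $\varepsilon<\eta\,\Omega_J(f)/2$. ∎

## Appendix D. Proofs of Lemmas 5.3 and 5.4

*Proof of Lemma 5.3.* Generate all potential screening observations in advance. Given them, $\Gamma_n$ has mean one and second moment $1/s_{l_n}$. With $d=|\theta-a|$,
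$$
\mathbb E\frac1{s_{l_n}}\le1+\sum_{l\le l_n}\frac{C4^{-l}+d^2}{w_l^2}\le1+\frac{C(1+nd^2)}{K^2}.
$$
Splitting according to whether $|\bar X_l-\theta|\le d/2$ shows that the arm survives level $l$ with probability at most
$$
\min\{1,\,(4w_l^2+C4^{-l})/d^2\}\le\min\{1,\,Cw_l^2/d^2\}.
$$
Integration against $\rho\le C_\rho$ bounds this by $Cw_l$. The passing probability is therefore at most $Cw_{l_n}\le CK/\sqrt n$. The expected cost is at most $1+C\sum_{l<l_n}4^{l+1}w_l\le CK\sqrt n$, and the maximum cost is $\sum_{l\le l_n}4^l\le2n$. ∎

*Proof of Lemma 5.4.* Screen with center $a$, scale $n=4^j$ and $K=1$. If the arm passes, draw $k\ge0$ with probability $\pi_k\propto2^{-5k/4}$ and take $2^kn$ new pulls. Apply $x\mapsto2^j(x-a)$ to their average to obtain $v$. For $k\ge1$, obtain $v'$ and $v''$ from the two halves in the same way. Return $U=\Gamma_nd_k/\pi_k$, where
$$
d_0=\Lambda(v),\qquad d_k=\Lambda(v)-\tfrac12\big(\Lambda(v')+\Lambda(v'')\big).
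$$

Condition on the arm and put $u=2^j(\theta-a)$. For $k\ge1$, let $R=\max\{|v'-u|,|v''-u|\}$. The sixth-moment bound gives $\mathbb ER^6\le C2^{-3k}$. Let $e(u)$ be the distance from $u$ to $\{-1,0,1\}$. Since $\Lambda$ is $1$-Lipschitz and is affine away from these points,
$$
|d_k|\le R\,\mathbb 1\{R\ge e(u)\}.
$$
The series $\sum_k\mathbb Ed_k$ converges absolutely and telescopes to $\Lambda(u)$. Together with $\mathbb E\Gamma_n=1$, this proves unbiasedness.

We also have $\mathbb Ed_k^2\le C\min\{2^{-k},2^{-3k}e(u)^{-4}\}$ for $k\ge1$, and $\mathbb Ed_0^2\le C(1+|u|)^{-6}$. Each bound has integral at most $C2^{-3k/2}$ against $(1+u^2)\,du$. By Lemma 5.3,
$$
\mathbb EU^2\le C2^{-j}\sum_k2^{-3k/2}/\pi_k\le C2^{-j}.
$$
The expected cost is at most $C2^j+C2^{-j}4^j\sum_k2^k\pi_k\le C2^j$. ∎

## Appendix E. Proof of Lemma 5.6

Up to a bounded stopping time $s$, the density of $\mathsf P_u$ against $\mathsf P_0$ is $e^{uW_s-u^2s/2}$. Differentiating with $s=A$ and using the Cauchy–Schwarz inequality bounds each derivative of $\Psi$ by a constant times $\mathsf P_u(|W_1|<z_*)^{1/2}$. Hence $\Psi$ is a Schwartz function. By symmetry, it is odd and
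$$
\Psi(u)=\mathsf E_0\big[Y\sinh(uW_\tau)e^{-u^2\tau/2}\big].
$$

On $\{Y\ne0\}$, we have $|W_\tau|=z_*\sqrt\tau$, so (1) gives $Y\sqrt\tau\,D(W_\tau/\sqrt\tau)=Y^2/z_*$. Tonelli's theorem and (2) now give $\int\Psi(u)\,du/u=B_A/z_*$.

On the same event, the measure $e^{uW_\tau-u^2\tau/2}du$ is proportional to a normal law with second moment $(z_*^2+1)/\tau\le3$. This proves the second claim.

For the remaining claims, we show that
$$
c\,s^{-1/2}\le\mathsf P_0(\tau>s)\le C\,s^{-1/2}\qquad(s\ge1).\tag{8}
$$
Since $G''-zG'+G=0$, the process $\sqrt s\,G(W_s/\sqrt s)$ is a local martingale under $\mathsf P_0$. It vanishes on the boundary and, inside the boundary, is bounded on finite time intervals. Optional stopping gives
$$
\sqrt s\,\mathsf E_0[G(W_s/\sqrt s);\,\tau>s]=\mathsf E_0[G(W_1);\,|W_1|<z_*]>0.\tag{9}
$$
The lower bound in (8) follows from $G\le1$.

For the upper bound, suppose that $|W_s|/\sqrt s=z<z_*$. By scaling and $\sqrt{1+v}\le1+v/2$, survival until time $2s$ requires a Brownian motion with drift $-z_*/2$ to stay below $z_*-z$ on $[0,1]$. Its maximum has a bounded density, so this has probability at most $C(z_*-z)$. Concavity gives $G(z)\ge1-z/z_*$. Therefore,
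$$
\mathsf P_0(\tau>2s)\le C\,\mathsf E_0[G(W_s/\sqrt s);\,\tau>s],
$$
and (9) completes the proof of (8).

It follows that
$$
\bar q(s):=\int\mathsf P_u(\tau>s)\,du=\sqrt{2\pi/s}\ \mathsf E_0\big[e^{W_s^2/(2s)};\,\tau>s\big]\asymp1/s.
$$
Finally, $\tau\wedge A-1\le Y^2+A\,\mathbb 1\{\tau>A\}$, so
$$
c\log A\le\int_1^A\bar q(s)\,ds=\int\mathsf E_u[\tau\wedge A-1]\,du\le B_A+A\bar q(A)\le B_A+C.\qquad∎
$$

## Appendix F. Proof of Lemma 5.7

Put $\theta=t+\sigma u/\sqrt n$. For fixed $u$, the functional central limit theorem for triangular arrays shows that $(S_{\lfloor ns\rfloor}/\sqrt n)_{s\le A}$ converges in law to $W$ under $\mathsf P_u$. Almost surely, $W$ is off the boundary at times $1$ and $A$, and it crosses the boundary immediately after hitting it. Consequently,
$$
\big(Y_n,\ (\tau_n/n)\wedge A-1\big)\Rightarrow(Y,\ \tau\wedge A-1).
$$

Both coordinates are bounded, and both vanish unless $|S_n|<z_*\sqrt n$. That event has probability at most $2e^{-c(|u|-z_*)_+^2}$ for every mean $\theta$ in the full parameter range $\Theta$, which is $\mathbb R$ or $[0,1]$. Their first and second moments therefore converge in $L^1(du)$, with any polynomial weight. In particular, $\|m_n-\Psi(\sqrt n\,y)\|_1=o(n^{-1/2})$.

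For each $u$, we have $\limsup_n\sup_{\rho\in\Pi_\alpha}\rho(t+\sigma u/\sqrt n)\le\rho_*$. This is immediate for $\alpha=0$ and follows from equicontinuity for $\alpha>0$. Lemmas 5.3 and 5.6, with $K^2=B_A$, give
$$
\frac{\sqrt n}{\sigma\rho_*}\,\mathbb E(\Gamma_nY_n)^2\le\int\Big(1+\frac{C(1+u^2)}{B_A}\Big)\mathsf E_uY^2\,du+o(1)\le B_A+C+o(1).
$$
Screening and the first $n$ probe pulls together cost at most $CK\sqrt n$ in expectation. The later pulls cost at most $\sigma\rho_*\sqrt n\,(B_A+C+o(1))$, even if every arm passes the screening. This proves the bound on $\mathbb ET_n$.

It remains to bound $m_n''$. Consider a stopped sequence with $Y_n\ne0$, length $k\le An$, and likelihood $L=e^\ell$. For large $n$,
$$
\int_\Theta|\ell''|L\le Ck\int_\Theta L.
$$
In the Gaussian model, this holds because $|\ell''|=k/\sigma^2$. In the Bernoulli model, $|S_k|\le z_*\sqrt k+1/\sigma$, so the numbers $h$ of heads and $k-h$ of tails are both at least $ck\ge2$. The ratio of the two integrals is then
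$$
k(k+1)\Big(\frac1{h-1}+\frac1{k-h-1}\Big)\le Ck.
$$

In both models, $\int_\Theta L''=0$ and $L''\ge-|\ell''|L$. Hence $\int_\Theta|L''|\le2Ck\int_\Theta L$. Multiplying by $|Y_n|$ and integrating over the stopped sequences gives
$$
\|m_n''\|_1\le CAn\int_\Theta\mathbb E_\theta|Y_n|\,d\theta=O(\sqrt n).\qquad∎
$$
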